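# Robust distortion risk: cubic-size semidefinite duals and exponential lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fertis, Baes and Lüthi found a dual with no duality gap for the worst-case Conditional Value-at-Risk (CVaR) over mixtures with uncertain weights. On $n$ states, CVaR enters that dual through $O(n)$ linear inequalities. For a general concave distortion, the known exact dual has about $2^n$ constraints. We determine, for every continuous concave distortion $h$, whether the constraint set of the dual has an exact description of polynomial size in the standard cones. If $h$ is semialgebraic, with singular points and infinite slopes allowed, it has a semidefinite description with $O(n^3)$ variables and matrices of order $O(n)$. Only the constants depend on $h$. Unless $h$ is piecewise linear, polynomial size requires matrices of order $\Omega(n)$, and linear, second-order, exponential and power cones alone require size $2^{\Omega(n)}$. If $h$ is not semialgebraic, then $2^{\Omega(n)}$ exponential or power cones are required even when semidefinite constraints of any size are allowed.

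*Keywords:* Semidefinite programming; Robust optimization; Risk management

## 1. Introduction

A distortion risk measure reweights the tail probabilities of a loss by a function $h$ before averaging. It is coherent when $h$ is concave (Acerbi, 2002). CVaR corresponds to a function with two linear pieces, and this is what gives it a linear programming formula (Rockafellar and Uryasev, 2000). Many other distortions in use are curved. Examples are the dual power distortions $1-(1-x)^d$ and the proportional hazard distortions $x^\gamma$ (Wang, 1995).

When the probabilities are uncertain, one takes the worst risk over a set of scenarios. Zhu and Fukushima (2009) did this for CVaR under mixture, box and ellipsoidal uncertainty. Fertis et al. (2012, Theorem 3.1) allowed a general sample space and mixture weights in any norm ball, and obtained a dual with no duality gap. On a finite sample space it is a linear or second-order cone program for the usual norms. The underlying minimax argument now covers optimized certainty equivalents over convex scenario sets (Kuhn et al., 2025, Theorem 5.18).

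Curved distortions have been harder to treat. Bertsimas and Brown (2009) handled fixed uniform probabilities. Postek et al. (2016) left the case of uncertain probabilities open. Jin et al. (2025, Theorem 2) gave an exact dual for every concave distortion, with a group of variables for each of the $2^n-2$ nontrivial events. They avoid this growth by approximation algorithms. To our knowledge, theirs is the best published exact formulation. With two states, the question concerns a convex set in the plane, and Scheiderer (2018, 2021) showed that every closed convex semialgebraic set in the plane has a semidefinite, and even a second-order cone, representation.

In this paper, we extend the dual of Fertis et al. to continuous concave distortions and determine when it can be written compactly on a finite sample space. For every semialgebraic distortion we replace $2^n$ by $O(n^3)$. The exponent depends neither on the algebraic degree of $h$ nor on its singularities. For all other distortions we prove that exponential size cannot be avoided with the standard cones.

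Several tools come from earlier work. The passage between conic representations and factorizations is due to Gouveia et al. (2013). Certifying all tangents of a curve by uniform sums of squares, one local branch at a time, follows Scheiderer (2018, 2021). Reaching a rational exponent through midpoints is the idea behind the mediated sets of Reznick (1989). Lower bounds for products of small cones go back to Fawzi and Parrilo (2013), and our range argument is related to the chains of faces of Saunderson (2020).

The paper is organized as follows:

- In Section 2, we derive the dual and state the main theorem.
- In Section 3, we construct the semidefinite representation.
- In Section 4, we prove the lower bounds.

Standard facts are collected in Appendix A.

## 2. Robust distortion risk measures and their representation

### 2.1. Definition

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$, and let $\mathcal P$ be the set of probability measures with bounded density with respect to $\mathbb P$. Throughout, $h:[0,1]\to[0,1]$ is continuous, concave and nondecreasing, with $h(0)=0$ and $h(1)=1$. The risk of a position $X$ under $P\in\mathcal P$ is
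$$\rho_P(X)=\int_0^\infty h(P(-X>x))\,dx+\int_{-\infty}^0\big[h(P(-X>x))-1\big]dx .$$
Take $P_1,\dots,P_r\in\mathcal P$, a point $\xi_0$ of the simplex $\Delta_r$, a norm $\|\cdot\|$ and a radius $\phi>0$. The scenario set and the robust risk measure are
$$\mathcal S=\Big\{\sum_k\xi_kP_k:\ \xi\in\Delta_r,\ \|\xi-\xi_0\|\le\phi\Big\},\qquad \rho^{\mathcal S}(X)=\sup_{P\in\mathcal S}\rho_P(X).$$
The choice $h(x)=\min\{x/(1-\beta),1\}$ gives the Robust CVaR.

### 2.2. Dual problem

Let
$$\mathcal D_h=\{(X,Z):\ Z\in L^1,\ \rho_P(X)\le E_P[Z]\ \text{ for all }P\in\mathcal P\}.$$
The next proposition is a routine extension of the known duals. For the nominal formula, compare Pichler (2012).

**Proposition 2.1.** *Suppose that $X$ is bounded, or that $X\in L^1$ and $h$ is Lipschitz. Then $\rho_P(X)=\inf\{E_P[Z]:(X,Z)\in\mathcal D_h\}$ for every $P\in\mathcal P$, and $\rho^{\mathcal S}(X)$ is the value of*
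$$\begin{aligned}\inf_{t,v,Z}\quad& t+\xi_0^Tv+\phi\|v\|_*\\ \text{s.t.}\quad& t+v_k\ge E_{P_k}[Z],\quad k=1,\dots,r,\\ &(X,Z)\in\mathcal D_h .\end{aligned}\tag{2.1}$$

**Proof.** Put $T(x)=P(-X>x)$, and let $h'$ be the left derivative of $h$ (the right derivative at $0$). If $h$ is Lipschitz, take
$$Z=\rho_P(X)+\int h'(T(x))\big(1_{\{-X>x\}}-T(x)\big)dx .$$
Concavity gives $(X,Z)\in\mathcal D_h$, and $E_P[Z]=\rho_P(X)$. If $|X|\le M$, put $\sigma=\max\{T,\varepsilon\}$ and take
$$Z=-M+\int_{-M}^M\big[h(\sigma)+h'(\sigma)(1_{\{-X>x\}}-\sigma)\big]dx .$$
Again $(X,Z)\in\mathcal D_h$, and $E_P[Z]\le\rho_P(X)+2Mh(\varepsilon)$. This proves the first claim.

The weights $\xi$ range over a compact convex set, so the theorem of Sion (1958) exchanges $\sup_\xi$ and $\inf_Z$. By Fenchel duality, the maximum of $\xi^Tc$ over this set is $\min\{t+\xi_0^Tv+\phi\|v\|_*:t+v_k\ge c_k\ \forall k\}$. ∎

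For CVaR, the first $Z$ in the proof has the form $\eta+(-X-\eta)_+/(1-\beta)$. Restricting (2.1) to such functions recovers Theorem 3.1 of Fertis et al. (2012). To optimize a portfolio, one substitutes $X=\sum_j\theta_jX_j$ and minimizes over $\theta$ as well.

### 2.3. Size of the dual

From now on, $\Omega$ has $n$ states and $\mathcal P=\Delta_n$. Then $\mathcal D_h$ is a convex cone in $\mathbb R^{2n}$ that does not depend on the scenario set. It is the only possible constraint set in (2.1) whose sections at fixed $X$ are closed, convex and upward closed in $Z$. Indeed, such a section is determined by the infima of $E_P[Z]$ over it.

**Definition 2.1.** A *representation* of a set $\mathcal D$ is an identity
$$\mathcal D=\pi\{w\in\mathcal L:\ \mathcal A_lw\in C_l,\ l=1,\dots,N\}.$$
Here $\mathcal L$ is a finite-dimensional affine space, $\pi$ and $\mathcal A_l$ are affine maps, and the $C_l$ are closed convex cones definable in the real exponential field. Its *size* is $\sum_l\dim C_l$. A cone has *order at most $k$* if it has dimension at most $k$, or is the cone of positive semidefinite matrices of an order at most $k$.

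Definable cones include all semialgebraic cones and the three-dimensional exponential and power cones. Put
$$N(m,k)=2^m\Big/\sum_{i<2k}\binom mi .$$

**Theorem 2.1.** *Let $m\ge1$ and $n\ge2m+2$.*

*(a) If $h$ is semialgebraic, then $\mathcal D_h$ has a representation by $O(n)$ semidefinite cones of order $O(n)$ and $O(n^3)$ semidefinite cones of order $O(1)$. The constants depend only on $h$. If $h$ is piecewise linear, $O(n)$ linear inequalities suffice.*

*(b) If $h$ is not piecewise linear, then every representation of $\mathcal D_h$ by cones of order at most $k$ has at least $N(m,k)$ cones.*

*(c) If $h$ is not semialgebraic, then every representation of $\mathcal D_h$ by semialgebraic cones of any dimension and definable cones of dimension at most three has at least $N(m,3)$ cones of the second kind.*

Hoeffding's inequality gives $N(m,k)\ge e^{m/8}$ for $k\le m/8$. Hence the matrix order $O(n)$ in (a) is optimal, up to a constant, among representations of polynomial size. A second-order cone splits into at most as many three-dimensional ones as its dimension, so we obtain the following classification.

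**Corollary 2.1.** *With linear, second-order, exponential and power cones, $\mathcal D_h$ has representations of polynomial size if and only if $h$ is piecewise linear. If semidefinite cones are added, it has them if and only if $h$ is semialgebraic, and then size $O(n^3)$ suffices.*

For example, $h(x)=x^\gamma$ with $0<\gamma<1$ has a dual of cubic size when $\gamma$ is rational, and needs exponential size when $\gamma$ is irrational.

## 3. Semidefinite representation

### 3.1. Certificates of degree three

Fix $\ell\in(0,\infty]$. A *partition* is a sequence of real numbers $0=\tau_0\le\dots\le\tau_n\le\ell$. We identify $y\in\{0,1\}^n$ with the function equal to $y_i$ on $(\tau_{i-1},\tau_i]$ and to $0$ beyond $\tau_n$, and write $\bar y=1-y$. Let $f,g$ be absolutely continuous on $[0,\tau_n]$ and differentiable on $(0,\ell)$. For $s\in(0,\ell)$, define
$$z[f]=f(0)+\int y\,df,\qquad I(f,g)=\iint_{u<x}\bar y(u)y(x)\,df(u)\,dg(x),$$
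$$\delta[f]=z[f]-f(s),\qquad B[f]=\delta[f]-f'(s)\,\delta[x],$$
where $x$ also denotes the identity function. Splitting the double integral for $z[f]z[g]$ along the diagonal gives
$$z[fg]=z[f]z[g]+I(f,g)+I(g,f).\tag{3.1}$$
It follows that
$$B[fg]=f(s)B[g]+g(s)B[f]+\delta[f]\delta[g]+I(f,g)+I(g,f).\tag{3.2}$$

For convex $f$, the inequality $B[f]\ge0$ is a form of Steffensen's inequality. We need a proof of it whose degree in $y$ is at most three.

A *literal* is one of the functions $y_i$ and $1-y_i$. Let $E$ be a finite-dimensional space of functions of $s$, and let $d\le3$. Denote by $\mathcal C_d(n,E)$ the convex cone of functions of $(y,s)$ generated by:

- products of at most $d$ literals and the square of an element of $E$;
- if $d\ge2$, products of at most $d-2$ literals and the square of an affine function of $y$ with coefficients in $E$.

This cone lies in a finite-dimensional space. It is closed, because its normalized generators form a compact set of nonzero nonnegative functions.

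For an expression $F$ in $(\tau,y,s)$, write $F\succeq_d0$ if there is one space $E$ such that $F\in\mathcal C_d(n,E)$ for all $n$ and all partitions. We abbreviate $\succeq_3$ to $\succeq$. The following rules hold.

**(R1)** The relation $\succeq_d$ is preserved by sums, by convergent integrals with a common $E$, and by multiplication by a fixed nonnegative function of $s$. For the last, multiply $E$ by the square root of that function. It is also preserved by substituting $(g(\tau),g(s))$ for $(\tau,s)$, where $g$ is a fixed increasing homeomorphism with $g(0)=0$.

**(R2)** If $F\succeq_10$ and $G\succeq_20$, then $FG\succeq0$.

**(R3)** Suppose that $k(u,x,s)\ge0$ is a polynomial of fixed degree in $s^{1/N}$, with integrable coefficients. Then $\iint_{u<x}\bar y(u)y(x)k(u,x,s)\,du\,dx\succeq_20$. Indeed, $k$ is a nonnegative univariate polynomial in $s^{1/2N}$, hence a sum of squares.

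Call an increasing function $f$ with $f(0)=0$ *certified* if $B[f]\succeq0$ for some $\ell>0$. Sums and positive multiples of certified functions are certified. So are their compositions, by the first of the identities
$$\begin{aligned}B[f\circ g](\tau,s)&=B[f](g(\tau),g(s))+f'(g(s))\,B[g](\tau,s),\\ B[f](\tau,s)&=-f'(s)\,B[f^{-1}](f(\tau),f(s)).\end{aligned}\tag{3.3}$$

### 3.2. Power functions

In this subsection $\ell=\infty$ and all exponents are rational. Put
$$\mu_e=s^{1-e}z[x^e]-s,\qquad \bar\mu_e=\mu_e/e,$$
$$\Psi(e,j)=\iint_{u<x}\bar y(u)y(x)\Big(\frac ux\Big)^e\Big(\frac sx\Big)^j\frac{du\,dx}{u}\qquad(e>0,\ 0\le j<1).$$
By (R3), $\Psi(e,j)\succeq\Psi(e',j)\succeq0$ whenever $e\le e'$.

**Lemma 3.1.** *If $e,k>0$ and $j=1-e-2k\ge0$, then*
$$\mu_e-2\mu_{e+k}+\mu_{e+2k}\succeq2k\big[(e+k)\Psi(e+k,j)-e\Psi(e,j)-k\Psi(2e,j)\big].$$

**Proof.** Let $W=x^e$, $V=x^k$ and $U=V-s^k$. The left side equals $s^jz[WU^2]$. Define
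$$Y(x)=\int_x^\infty y\,dV,\qquad D(x)=\int_0^x\bar y\,dW,\qquad \zeta=DV'/W',$$
and $z_x[f]=f(x)+\int_x^\infty y\,df$. Fubini's theorem, and (3.1) applied on $[x,\infty)$, give
$$z[WU^2]=\int y\,z_x[U^2]\,dW+2\int yDU\,dV,$$
$$z_x[U^2]=(U(x)+Y(x))^2+2\int_x^\infty\bar yY\,dV .$$
We also have
$$\int y(U+Y+\zeta)^2dW=\int y(U+Y)^2dW+2\int yD(U+Y)\,dV+\int y\zeta^2dW .$$
Combining the three identities,
$$\begin{aligned}z[WU^2]-\int y(U+Y+\zeta)^2dW+\int y\zeta^2dW&=2\int\bar y(W-D)Y\,dV-2\int yDY\,dV\\&=2\int\bar yWY\,dV-2\int DY\,dV\\&=2I(WV,V)-I(W,V^2).\end{aligned}$$
The last step uses $\int DY\,dV=\iint_{u<x}\bar y(u)y(x)(V(x)-V(u))\,dW(u)\,dV(x)$.

The function $U+Y+\zeta$ is affine in $y$, so $\int y(U+Y+\zeta)^2dW\succeq0$. Next,
$$\int_0^x\bar y\,d(W^2)-D(x)^2=2\iint_{u'<u<x}y(u')\bar y(u)\,dW(u')\,dW(u)\succeq_20 .$$
Since $V'^2/W'=(k^2/e)x^{2k-e-1}$, this yields $s^j\int y\zeta^2dW\preceq2k^2\Psi(2e,j)$. Finally, $s^jI(WV,V)=k(e+k)\Psi(e+k,j)$ and $s^jI(W,V^2)=2ke\Psi(e,j)$. ∎

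The negative terms in Lemma 3.1 can be cancelled or absorbed along a sequence of halvings, with a positive margin left over.

**Lemma 3.2.** *If $\kappa=1-2^{-N}$ with $N\ge1$ an integer, and $0<c\le1$, then*
$$\bar\mu_c-\bar\mu_{c\kappa}\succeq\frac{c(1-\kappa)}{2\kappa}\,\Psi(c\kappa,1-c).$$

**Proof.** Put $R_e=(e\mu_1-\mu_e)/(1-e)-e\Psi(e,0)$. By (3.1), $R_{1/2}=(z[\sqrt x]-\sqrt s)^2\succeq0$. For $e\ge1/2$ and $k=(1-e)/2$, Lemma 3.1 gives
$$R_{e+k}-R_e\succeq-k\Psi(2e,0)\succeq-k\Psi(\kappa,0).$$
Starting from $1/2$, these steps reach $\kappa$, and their lengths add up to $\kappa-1/2$. Thus $R_\kappa\succeq-(\kappa-\tfrac12)\Psi(\kappa,0)$, that is,
$$\kappa\mu_1-\mu_\kappa\succeq\tfrac12(1-\kappa)\Psi(\kappa,0).$$
Substitute $(\tau^c,s^c)$ for $(\tau,s)$ and multiply by $s^{1-c}$. This turns $\mu_e$ into $\mu_{ce}$ and $\Psi(\kappa,0)$ into $c^2\Psi(c\kappa,1-c)$. Dividing by $c\kappa$ concludes the proof. ∎

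To reach an arbitrary rational exponent, we place one very short step between two steps of fixed length. The margins of the two long steps pay for the error of the short one.

**Lemma 3.3.** *For rational $\gamma\in(0,1)$, we have $-B[x^\gamma]\succeq0$. Consequently, $x^\alpha$ is certified for every rational $\alpha>1$.*

**Proof.** Since $\bar\mu_1-\bar\mu_\gamma=-\gamma^{-1}s^{1-\gamma}B[x^\gamma]$, we must show that $\bar\mu_1\succeq\bar\mu_\gamma$. The second assertion then follows from (3.3).

Fix $\kappa=1-2^{-N_0}$ with $\kappa^2>\gamma$, and let $\Gamma=\Psi(\kappa,0)+\Psi(\gamma,1-\gamma/\kappa)$. By Lemma 3.2, there is $c_0>0$ with
$$(\bar\mu_1-\bar\mu_\kappa)+(\bar\mu_{\gamma/\kappa}-\bar\mu_\gamma)\succeq c_0\Gamma.\tag{3.4}$$
Choose $\varepsilon=2^{-N}$ so small that
$$\kappa(1-\varepsilon)\ge\gamma/\kappa,\qquad\varepsilon\le(1-\kappa)(\kappa-\gamma),\qquad\varepsilon\le c_0\gamma .$$
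Let $J=[\kappa(1-\varepsilon),\kappa]$. There are a rational $c\in J$ and an integer $M\ge0$ with $\gamma/\kappa=c(1-\varepsilon)^M$. Applying Lemma 3.2 $M$ times gives $\bar\mu_c\succeq\bar\mu_{\gamma/\kappa}$. By (3.4), it remains to prove that $\bar\mu_c\preceq\bar\mu_\kappa+c_0\Gamma$.

Suppose that $e$ and $e+2k$ lie in $J$. Let $j=1-e-2k$ and $\lambda=j/(1-\gamma/\kappa)$. The choice of $\varepsilon$ gives $1-\kappa\le\lambda\le1$ and $e\ge(1-\lambda)\kappa+\lambda\gamma$. For $u<x$, the weighted arithmetic-geometric mean inequality then gives
$$(u/x)^e(s/x)^j\le(u/x)^\kappa+(u/x)^\gamma(s/x)^{1-\gamma/\kappa}.$$
By (R3), $\Psi(2e,j)\preceq\Psi(e,j)\preceq\Gamma$. Since $2k(e+k)\le\varepsilon$, Lemma 3.1 yields
$$\mu_e-2\mu_{e+k}+\mu_{e+2k}\succeq-\varepsilon\Gamma.\tag{3.5}$$

Let $L_e$ interpolate $\mu_e$ linearly in $e$ between the endpoints of $J$, and put $\nu_e=\mu_e-L_e-\varepsilon\Gamma$. At the endpoints, $\nu_e\preceq0$. Each interior rational point $e$ is the midpoint of a nearest endpoint and a point $e'\in J$, and (3.5) says that $\nu_e\preceq\frac12\nu_{e'}$.

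The sequence $c,c',c'',\dots$ has a common denominator. It therefore reaches an endpoint or enters a cycle. On a cycle of length $p$ we get $(1-2^{-p})\nu_e\preceq0$. In either case, going backwards gives $\nu_c\preceq0$.

By Lemma 3.2, $\mu_e\preceq e\bar\mu_\kappa$ at both endpoints of $J$, so $L_c\preceq c\bar\mu_\kappa$. Hence $\bar\mu_c\preceq\bar\mu_\kappa+(\varepsilon/c)\Gamma$, and $\varepsilon/c\le\varepsilon/\gamma\le c_0$. ∎

### 3.3. Algebraic branches

A *Nash germ* is a real analytic germ at $0$ that satisfies a nonzero polynomial equation.

**Lemma 3.4.** *An increasing Nash germ $f$ with $f(0)=0$ and $f''(0)>0$ is certified.*

**Proof.** Write $f=c_1x+c_2x^2+xg$, where $c_2>0$ and $g(0)=g'(0)=0$.

We first express $g$ through a simple root, by a standard device (Furstenberg, 1967). Let $F(x,Y)$ be the minimal polynomial of $g$, and let $N$ be the order of vanishing of $\partial_YF(x,g(x))$ at $0$. Let $T$ be the Taylor polynomial of $g$ of degree $N$, and write $g=T+x^N\omega$. Then $\omega(0)=0$, the function $\partial_YF(x,T)$ has order $N$, and $F(x,T)=O(x^{2N+1})$. Hence
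$$G(x,Y)=x^{-2N}F(x,T+x^NY)$$
is a polynomial with $G(x,\omega)=0$ and $\partial_YG(0,0)\ne0$.

Let $\mathcal M$ consist of $x$, $\omega$, and all divisors of the monomials in $(x,\omega)$ that occur in $G$ or in $T+x^N\omega$. Put
$$Q=I(x,x)+\sum_{w\in\mathcal M}\delta[w]^2 .$$
Write $A=O_d(A')$ if $CA'\pm A\succeq_d0$, for a constant $C$ independent of small $\ell$. Multiplying $A$ by a bounded function of $s$ preserves this relation. By (R2) and the identity
$$(a+A)(b+A')+(a-A)(b-A')=2(ab+AA'),$$
we have $O_1(\ell)\,O_2(Q)=O_3(\ell Q)$. The functions in $\mathcal M$ are Lipschitz. Thus, for $w,w_1,w_2\in\mathcal M$,
$$\delta[w],\,B[w]=O_1(\ell),\qquad \delta[w_1]\delta[w_2],\,I(w_1,w_2)=O_2(Q).$$

Since $B[1]=B[x]=0$, induction with (3.2) gives
$$B[w]=\partial_\omega w(s,\omega(s))\,B[\omega]+O_2(Q),\qquad w\in\mathcal M .$$
Summing over the monomials of $G$, we get $0=\partial_YG(s,\omega(s))B[\omega]+O_2(Q)$. Therefore $B[\omega]$, every $B[w]$, and $B[g]$ are $O_2(Q)$.

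From $\delta[w]=w'(s)\delta[x]+B[w]$ we now obtain
$$\delta[w]^2\preceq2w'(s)^2\delta[x]^2+2B[w]^2\preceq C\delta[x]^2+C\ell Q .$$
Sum over $w$, and use $B[x^2]=\delta[x]^2+2I(x,x)$. For small $\ell$, this gives $Q\preceq C'B[x^2]$.

Finally, $s$ and $g'$ are $O(\ell)$, so (3.2) gives
$$B[xg]=sB[g]+g'(s)\delta[x]^2+\delta[x]B[g]+I(x,g)+I(g,x)=O_3(\ell Q).$$
Hence $B[f]\succeq(c_2-C''\ell)B[x^2]\succeq0$ for small $\ell$. ∎

**Proposition 3.1.** *Let $f(x)=x^\alpha R(x^{1/a})$, where $\alpha>1$ is rational, $a$ is a positive integer, and $R$ is a Nash germ with $R(0)>0$. Then $f$ is certified.*

**Proof.** Replacing $a$ by a multiple, assume that $a\alpha$ is an integer and $\alpha>1+1/a$. For $\beta\in\{\alpha,\alpha+1/a,\dots\}$ and $C>0$, let $f_{\beta,C}$ be the inverse function of
$$u\mapsto u^{1/\beta}+Cu^{(1+1/a)/\beta}.$$
Both exponents lie in $(0,1)$, so $f_{\beta,C}$ is certified, by Lemma 3.3 and (3.3). Setting $u=w^{a\beta}$ gives $x^{1/a}=w(1+Cw)^{1/a}$. Thus $f_{\beta,C}$ is a Nash germ in $x^{1/a}$, and
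$$f_{\beta,C}(x)=x^\beta\big(1-\beta Cx^{1/a}+\cdots\big).$$

Let $c_i$ denote the current coefficient of $x^{\alpha+i/a}$, starting with those of $f$. For $i=0,\dots,2a-2$ in turn, subtract $(c_i/2)f_{\alpha+i/a,C}$, with $C$ so large that $c_{i+1}$ becomes positive. At the end, $c_0,\dots,c_{2a-1}$ are all positive.

Grouping the indices modulo $a$, we write the remainder as
$$\sum_{i=0}^{a-1}x^{\alpha+i/a}R_i(x),\qquad R_i(0)>0,\quad R_i'(0)>0 .$$
Each $R_i$ is a Nash germ, because averaging over roots of unity preserves algebraicity. With $\beta=\alpha+i/a$, the $i$-th term is $(xR_i(x)^{1/\beta})^\beta$. The inner function is certified by Lemma 3.4, and the outer power by Lemma 3.3. Thus $f$ is a sum of certified functions. ∎

### 3.4. Proof of Theorem 2.1(a)

Let $f$ be continuous and concave, or continuous and convex, on a compact interval. For a partition of the whole interval into $n$ parts, list the pairs
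$$(p_i,q_i)=\big(\tau_i-\tau_{i-1},\,f(\tau_i)-f(\tau_{i-1})\big)$$
in an arbitrary order. Let $K(f)\subset\mathbb R^{2n}$ be the convex hull of all points $(p,q)$ so obtained. Write $p(S)=\sum_{i\in S}p_i$. If $f$ is concave on $[0,\ell]$ and $f(0)=0$, then (A.1) gives
$$K(f)=\{(p,q):p\ge0,\ p(\Omega)=\ell,\ q(\Omega)=f(\ell),\ q(S)\le f(p(S))\ \ \forall S\}.\tag{3.6}$$
For convex $f$, the last inequalities are reversed. Also by (A.1),
$$\mathcal D_h=\{(X,Z):p^TZ+q^TX\ge0\ \text{ for all }(p,q)\in K(h)\}.$$
By (A.2), it suffices to represent $K(h)$. Dualizing adds one scalar inequality and does not increase the orders of the cones.

For any subdivision $0=a_0<\dots<a_M=1$, we have the Minkowski sum
$$K(h)=\sum_jK\big(h|_{[a_{j-1},a_j]}\big).\tag{3.7}$$
For the inclusion $\subseteq$, intersect a partition with the subintervals. For the reverse inclusion, use (3.6) and the inequality
$$\sum_j\big(h(a_{j-1}+x_j)-h(a_{j-1})\big)\le h\Big(\sum_jx_j\Big),\qquad0\le x_j\le a_j-a_{j-1},$$
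which follows from concavity. Each linear piece contributes a simplex to (3.7). This settles the piecewise linear case.

Now let $h$ be semialgebraic. Consider a point of its graph and a short arc on one side of it. Take that point as origin and the half-tangent, possibly vertical, as first axis. With a suitable orientation of the second axis, the arc is the graph of a convex semialgebraic function $f\ge0$ with $f(x)=o(x)$. By (A.3), either $f=0$ or Proposition 3.1 applies.

By compactness, we can choose the subdivision so that every piece is such an arc, with $f=0$ or $B[f]\succeq0$ on its whole interval $[0,\ell]$. The corresponding summand of (3.7) is a linear image of $K(f)$.

Let $E$ be the space in the certificate for $B[f]$. We claim that $K(f)$ is the set of $(p,q)$ with $p\ge0$, $p(\Omega)=\ell$, $q(\Omega)=f(\ell)$ and
$$\sum_iy_i\big(q_i-f'(s)p_i\big)+sf'(s)-f(s)\in\mathcal C_3(n,E).\tag{3.8}$$
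At a generator of $K(f)$, the function in (3.8) is $B[f]$, up to a permutation of the $y_i$. The cone is convex and invariant under permutations, so (3.8) holds on $K(f)$. Conversely, (3.8) implies $q(S)\ge f(s)+f'(s)(p(S)-s)$ for all $S$ and $s$. Hence $q(S)\ge f(p(S))$, and $(p,q)\in K(f)$.

Written with Gram matrices, (3.8) uses $2n+1$ semidefinite matrices of order $(n+1)\dim E$ and $O(n^3)$ of order $\dim E$. They are linked to $(p,q)$ by an identity in a finite-dimensional space of functions, that is, by linear equations. Neither $E$ nor the subdivision depends on $n$. ∎

## 4. Lower bounds

We exhibit $2^m$ curves on the boundary of $\mathcal D_h$, and show that a cone of small order can account for the curvature of only a few of them.

### 4.1. The contribution of one cone

For distinct $a,b\in\{0,1\}^m$, let $j(a,b)$ be the first index at which they differ. The proof of the next lemma follows the recursion of Sauer (1972).

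**Lemma 4.1.** *Let $T\subseteq\{0,1\}^m$ be nonempty, and let $U$ be a matrix indexed by $T$ with nonzero diagonal. Let $t$ be the greatest length of a sequence $a_1,\dots,a_t$ with $U(a_i,a_{i'})=0$ for all $i<i'$. Let*
$$c=\max_{a\in T}\big|\{j(a,b):b\in T\setminus\{a\},\ U(a,b)\ne0\}\big|.$$
*Then $|T|\le\sum_{i<t+c}\binom mi$.*

**Proof.** We use induction on $m$; the case $m=0$ is clear. Split $T$ into $T_0$ and $T_1$ according to the first coordinate. If one part is empty, induction applies directly.

Otherwise, suppose that some row indexed by $T_0$ vanishes on $T_1$. Its index can be placed in front of any sequence in $T_1$, so the parameter $t$ of $T_1$ is smaller than that of $T$. If there is no such row, every $a\in T_0$ has the index $1$ in its set, so the parameter $c$ of $T_0$ is smaller than that of $T$. Neither parameter increases on a subset. Induction and Pascal's rule conclude the proof. ∎

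Consider a representation of a convex cone $\mathcal D$, reduced as in (A.2). Let $d(b,\cdot):J\to\mathcal D$, $b\in\{0,1\}^m$, be definable curves on an open interval $J$. By (A.4), we can choose definable feasible points $w(b,s)$ with $\pi w(b,s)=d(b,s)$. Put $B_l(b,s)=\mathcal A_lw(b,s)$. After shrinking $J$, all the $B_l(b,\cdot)$ are analytic, and so are their square roots when $C_l$ is a semidefinite cone.

Fix $s_0\in J$. For $a\in\{0,1\}^m$ and small $\varepsilon>0$, suppose that we are given uniformly bounded linear functions $\Phi_{a,\varepsilon}$, nonnegative on $\mathcal D$, such that:

**(H1)** $\Phi_{a,\varepsilon}(d(a,s_0))=0$.

**(H2)** If $b\ne a$ and $j=j(a,b)$, then $\Phi_{a,\varepsilon}(d(b,x))=O(\varepsilon^{2j+1})$ at some point $x=s_0-\varepsilon^j(1+o(1))$.

By (A.2), there are bounded multipliers $A_l(a,\varepsilon)\in C_l^*$ with
$$\Phi_{a,\varepsilon}(\pi w)=\sum_l\langle A_l(a,\varepsilon),\mathcal A_lw\rangle,\qquad w\in\mathcal L.\tag{4.1}$$
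Pass to a sequence $\varepsilon\to0$ along which they converge to limits $A_l(a)$, and define
$$U_l(a,b)=\tfrac12\langle A_l(a),B_l''(b,s_0)\rangle .$$

**Lemma 4.2.** *If $C_l$ has order at most $k$, then $U_l(a,a)\ne0$ for at most $\sum_{i<2k}\binom mi$ values of $a$.*

**Proof.** We drop the index $l$. Let $H_1,\dots,H_{k+1}$ be vectors in the span of $C$, assumed positive semidefinite if $C$ is a semidefinite cone. Then there are an index $i$ and a constant $M$ such that
$$|\langle A,H_i\rangle|\le M\sum_{i'>i}|\langle A,H_{i'}\rangle|\qquad\text{for all }A\in C^*.\tag{4.2}$$
Indeed, in dimension at most $k$, some $H_i$ is a linear combination of the later ones. In the semidefinite case, the range of some $H_i$ lies in the range of the sum of the later ones.

Let $b\ne a$ and $g(s)=\langle A(a,\varepsilon),B(b,s)\rangle$. This function is nonnegative, and $g''$ is bounded near $s_0$ uniformly in $\varepsilon$. By (H2) and (4.1), $g(x)=O(\varepsilon^{2j+1})$. Nonnegativity then forces $g'(x)=O(\varepsilon^{j+1/2})$. Taylor's formula at $x$ gives
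$$\langle A(a,\varepsilon),B(b,s_0)\rangle=\varepsilon^{2j(a,b)}\big(U(a,b)+o(1)\big).\tag{4.3}$$

We apply Lemma 4.1 to $T=\{a:U(a,a)\ne0\}$. First, $c\le k$. Otherwise there are $b_1,\dots,b_{k+1}$ with $U(a,b_i)\ne0$ and strictly increasing indices $j(a,b_i)$. Then (4.2), with $H_i=B(b_i,s_0)$, contradicts (4.3) as $\varepsilon\to0$.

Second, $t\le k$. If $C$ has dimension at most $k$, apply (4.2) to $H_i=B''(a_i,s_0)$ and $A=A(a_i)$. If $C$ is semidefinite, write $B=FF^T$ with $F$ analytic. By (H1) and (4.3), $\langle A(a),B(b,s_0)\rangle=0$ for all $a$ and $b$, so $A(a)F(b,s_0)=0$. Hence
$$U(a,b)=\langle A(a),F'(b,s_0)F'(b,s_0)^T\rangle,$$
and (4.2) applies to these positive semidefinite matrices. ∎

### 4.2. Proof of Theorem 2.1(b) and (c)

Suppose that $\mathcal D_h$ has a representation. Proposition 2.1, applied with $X=-1_{\{1\}}$, shows that $h$ is definable. By (A.4), it is piecewise analytic. In case (b), choose an open interval $J\subset(0,1)$ on which $h$ is analytic and $h''<0$. In case (c), choose it so that, in addition, $h$ satisfies no nonzero polynomial equation on $J$. These properties persist when $J$ shrinks.

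Label $2m+2$ of the states by $\oplus$, $\ominus$ and $(i,0),(i,1)$ for $i=1,\dots,m$. Put $S_b=\{\oplus\}\cup\{(i,b_i):1\le i\le m\}$ and
$$d(b,s)=\big(-1_{S_b},\ h(s)+h'(s)(1_{S_b}-s)\big).$$
This point belongs to $\mathcal D_h$ by concavity.

Given $a$ and $\varepsilon$, define
$$p_\oplus=s_0-\sum_{i=1}^m\varepsilon^i,\qquad p_{(i,a_i)}=\varepsilon^i,\qquad p_\ominus=1-s_0,\tag{4.4}$$
and give all other states probability zero. Let $q$ list the increments of $h$ along the order $\oplus,(1,a_1),\dots,(m,a_m),\ominus$. Then $(p,q)\in K(h)$, so $\Phi_{a,\varepsilon}(X,Z)=p^TZ+q^TX$ is nonnegative on $\mathcal D_h$. With $x=p(S_b)$,
$$\Phi_{a,\varepsilon}(d(b,s))=\big[h(s)+h'(s)(x-s)-h(x)\big]+\big[h(x)-q(S_b)\big].$$

Moving the states of a set $S$ to the front of the order changes $q(S)$ into $h(p(S))$. Consequently,
$$0\le h(p(S))-q(S)\le M\sum_{\iota\text{ before }\iota',\ \iota\notin S,\ \iota'\in S}p_\iota p_{\iota'},\tag{4.5}$$
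whenever $|h''|\le M$ on an interval containing the positions of the states in the sum.

If $b=a$, then $x=s_0$ and the sum is zero. This gives (H1). If $j=j(a,b)$, then $x=s_0-\varepsilon^j(1+O(\varepsilon))$ and the sum is $O(\varepsilon^{2j+1})$. This gives (H2).

*Part (b).* Differentiating (4.1) twice along $d(a,\cdot)$ gives
$$\sum_lU_l(a,a)=-h''(s_0)/2>0$$
for each of the $2^m$ values of $a$. By Lemma 4.2, there are at least $N(m,k)$ cones.

*Part (c).* Call the cones that are not semialgebraic *exceptional*, and suppose that there are fewer than $N(m,3)$ of them. By Lemma 4.2, for every $s_0\in J$ there is an $a$ with $U_l(a,a)=0$ for all exceptional $l$. One value of $a$ serves uncountably many $s_0$; fix it.

For such an $s_0$ and an exceptional $l$, the nonnegative function $\langle A_l(a),B_l(a,\cdot)\rangle$ vanishes at $s_0$ together with its first two derivatives. Let $V_l$ be the linear span of the curve $B_l(a,\cdot)$. This curve is analytic and $\dim V_l\le3$. By the Wronskian criterion, $B_l,B_l',B_l''$ span $V_l$ at all but countably many points. Thus, for uncountably many $s_0$, each exceptional multiplier $A_l(a)$ annihilates $V_l$.

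Replace every exceptional constraint by $\mathcal A_lw\in V_l$. The resulting set $\mathcal D'$ is semialgebraic and contains the curve $d(a,\cdot)$. Define the semialgebraic function
$$\tilde h(x)=\inf\{xZ_\oplus+(1-x)Z_\ominus:(-1_{S_a},Z)\in\mathcal D'\}.$$
For the values of $s_0$ just described, the limit of (4.1) is nonnegative on $\mathcal D'$, which gives $\tilde h(s_0)\ge h(s_0)$. The point $d(a,s_0)$ gives the opposite inequality.

Hence $h$ satisfies a nonzero polynomial equation at uncountably many points of $J$. By analyticity it does so on all of $J$, a contradiction. ∎

### 4.3. A single scenario set

The bound in (b) holds even for formulations that are tailored to one scenario set and do not have the form (2.1).

**Proposition 4.1.** *Let $h$ be definable and not piecewise linear. There is a scenario set with $r=2m+2$ and $n=4m+6$ such that every representation of the epigraph of $\rho^{\mathcal S}$ by cones of order at most $k$ has at least $N(m,k)$ cones.*

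**Proof.** Choose $[\alpha,\alpha+2\beta]\subset(0,1)$ on which $h$ is analytic and $h''<0$; then $h'>0$ there. The states are a top state, a bottom state, and two copies of each of the $2m+2$ labels above. For a label $\iota$, let $P_\iota$ put mass $\alpha$ on the top state, $\beta$ on each copy of $\iota$, and the rest on the bottom state. Take $\phi$ so large that all mixtures are allowed.

Let $G_b$ consist of the top state and the first copies of $S_b$. Let $G_b'$ consist of the top state, all first copies, and the second copies of the complement of $S_b$. For $s\in(0,1)$, put
$$\lambda(s)=\frac{h'(\alpha+\beta s)}{h'(\alpha+2\beta-\beta s)},\qquad X(b,s)=-1_{G_b}-\lambda(s)1_{G'_b}.$$
Under the mixture $\xi$, the risk of this position is $F(\xi(S_b),s)$, where
$$F(x,s)=h(\alpha+\beta x)+\lambda(s)h(\alpha+2\beta-\beta x).$$
This function is strictly concave in $x$ and maximal at $x=s$. Hence $d(b,s)=(X(b,s),F(s,s))$ lies in the epigraph.

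Take $\xi$ as in (4.4). Let $q$ list the increments of $h$ under this mixture, along the following order: the top state, the first copies in the order used above, the second copies in the reverse order, and the bottom state. Then $\Phi_{a,\varepsilon}(X,z)=z+q^TX$ is nonnegative on the epigraph.

Applying (4.5) to $G_b$ and $G_b'$ gives (H1), and gives (H2) at $x=\xi(S_b)$. Moreover, $\Phi_{a,\varepsilon}(d(a,s))=F(s,s)-F(s_0,s)$, which has positive second derivative at $s_0$. Lemma 4.2 applies as in part (b). ∎

## 5. Conclusions

On a finite sample space, the dual of the Robust CVaR extends with polynomial size, in the standard cones, to exactly the semialgebraic concave distortions. For each of them, cubic size suffices. Semidefinite matrices of linear order are needed unless the distortion is piecewise linear.

We do not know whether the exponent three is optimal. The construction uses real coefficients, and its constants can be large for a complicated distortion. We make no claim about bit complexity or numerical performance.

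## Appendix A. Mathematical background

**(A.1) Greedy theorem** (Edmonds, 1970). Let $f$ be concave with $f(0)=0$, and let $p\ge0$. The polytope $\{q:q(S)\le f(p(S))\ \forall S,\ q(\Omega)=f(p(\Omega))\}$ is the convex hull of the vectors of increments of $f$ along the $n!$ orders of the states. A linear function is maximized on it by the order that sorts its coefficients decreasingly. For $f=h$, the maximum of $-q^TX$ is therefore $\rho_p(X)$.

**(A.2) Conic duality** (Ben-Tal and Nemirovski, 2001; Gouveia et al., 2013). In a representation, replace each $C_l$ by the smallest face containing all feasible values of $\mathcal A_lw$, and regard that face as a cone in its span. The corresponding equations are added to $\mathcal L$. This preserves semialgebraicity, definability and bounds on the order, and it makes the representation strictly feasible.

An affine function $\Phi$ is then nonnegative on $\mathcal D$ if and only if $\Phi\circ\pi=c+\sum_l\langle A_l,\mathcal A_l\,\cdot\rangle$ on $\mathcal L$, for some $c\ge0$ and $A_l\in C_l^*$. If $\Phi$ vanishes at a point of $\mathcal D$, then $c=0$. Evaluating at a strictly feasible point bounds the $A_l$ in terms of $\Phi$.

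**(A.3) Semialgebraic functions** (Bochnak et al., 1998). Semialgebraic sets are closed under projection. The graph of a semialgebraic function of one variable lies on an algebraic curve. Conversely, an analytic function on an interval that satisfies a nonzero polynomial equation is semialgebraic. To the right of $0$, a continuous semialgebraic function is either zero or of the form $x^\alpha R(x^{1/a})$, with $\alpha$ rational and $R$ a Nash germ with $R(0)\ne0$.

**(A.4) Definable functions** (Wilkie, 1996; van den Dries and Miller, 1994; van den Dries, 1998). A set is definable if it is given by a first-order formula in real constants, $+$, $\times$, $<$ and $\exp$. A definable family of nonempty sets has a definable selection. A definable function of one variable is analytic outside a finite set.
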